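# The Ghosh–Chaudhuri Bandwidth Selector Is Consistent for All Pairs of Normal Populations Only up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosh and Chaudhuri (2004) select the bandwidths of a kernel classifier by minimizing an estimated normal approximation to its misclassification probability. We study this selector for two classes, with the normal kernel, least squares cross-validation pilots and an unrestricted search range. It is Bayes risk consistent for every pair of normal populations if and only if the dimension is at most three. This holds whether the classes have separate bandwidths or a common one. From dimension five on, there are normal populations with arbitrarily small Bayes risk for which the classifier with separately selected bandwidths has limiting error 1/2, while the minimized criterion tends to the Bayes risk. Among normal populations, failure requires equal priors and equal means. The main tool is an approximation to the criterion, uniform over all bandwidths, which needs only finite first moments. It also yields a simple correction that restores consistency in every dimension.

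*Key words and phrases:* Bandwidth selection, Bayes risk consistency, kernel discriminant analysis, large bandwidths, leave-one-out estimates, pilot smoothing.

## 1. Introduction

Consider two populations on $R^d$ with densities $f_1,f_2$ and positive prior probabilities $\pi_1,\pi_2$. The Bayes rule chooses the first where $D=\pi_1f_1-\pi_2f_2\ge0$, and we denote its risk by $\Delta_B$. We observe independent samples $X_{j1},\ldots,X_{jn_j}$ from $f_j$, with $N=n_1+n_2$ and $n_j/N\to\lambda_j\in(0,1)$. Let $\phi_t$ be the $N(0,tI)$ density, and put
$$\hat f_j(x,t)=n_j^{-1}\sum_k\phi_t(x-X_{jk}),\qquad f_j(x,t)=E\hat f_j(x,t).$$
The kernel classifier with bandwidths $h_1,h_2$ replaces $f_j$ in the Bayes rule by $\hat f_j(\cdot,h_j^2)$. Let $\Delta_N(h_1,h_2)$ be its misclassification probability given the training sample. A bandwidth selector is *consistent* if $\Delta_N\to\Delta_B$ in probability at the selected bandwidths.

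Ghosh and Chaudhuri (2004), henceforth GC, showed that large bandwidths can classify very well when the priors are equal. They therefore proposed a selector aimed directly at the misclassification probability. It starts from pilot bandwidths $h_{\circ j}$, found by least squares cross-validation within each class. Write
$$t_j=h_j^2,\qquad \tau_j=h_{\circ j}^2,\qquad T_j=t_j+\tau_j .$$
Under sampling from the pilot estimate, the kernel estimate has mean and variance
$$\mu_j^*(x)=\hat f_j(x,T_j),\qquad s_j^{*2}(x)=n_j^{-1}\{(4\pi t_j)^{-d/2}\hat f_j(x,t_j/2+\tau_j)-\mu_j^{*2}(x)\}.$$
For two classes, the criterion in Section 3.1 of GC is
$$\psi_N^*=\frac{\pi_1}{n_1}\sum_k\Phi\{-Z(X_{1k})\}+\frac{\pi_2}{n_2}\sum_k\Phi\{Z(X_{2k})\},\qquad Z=\frac{\pi_1\mu_1^*-\pi_2\mu_2^*}{(\pi_1^2s_1^{*2}+\pi_2^2s_2^{*2})^{1/2}},$$
where $Z(X_{jk})$ is computed without $X_{jk}$. The *separate selector* minimizes $\psi_N^*$ over $(h_1,h_2)\in(0,\infty)^2$, as GC propose. The *common selector* imposes $h_1=h_2$, as in their simulations. In both cases, $(\hat h_1,\hat h_2)$ may be any measurable choice that comes within $1/N$ of the infimum.

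Theorem 3.1 of GC shows that the population version of the criterion and the average misclassification probability both tend to $\Delta_B$ along suitable nonrandom bandwidths tending to zero. How far does this extend to the bandwidths that are actually selected?

The following example shows that there is a limit. Take $d\ge4$, equal priors, $n_2=2n_1$, and the populations $N(0,\Sigma)$ and $N(0,\Sigma^{-1})$, where
$$\Sigma=\mathrm{diag}\{(3+\sqrt{13})/2,\ 1/2,\ 1/2,\ 1,\ldots,1\}.\tag{1.1}$$
We prove that both selectors are inconsistent here. For $d\ge5$, the separate selector is asymptotically no better than a coin toss. The criterion gives no warning, since its minimum tends to $\Delta_B$. We also prove that no normal example of inconsistency exists for $d\le3$.

The closest later work is that of Hall and Kang (2005). They proved asymptotic optimality of a smoothed bootstrap selector in the univariate problem, with the search confined to bandwidths that vanish at a polynomial rate. Ghosh and Hall (2008) showed that a method can estimate error rates well and tuning parameters poorly, or the reverse. Devroye, Györfi and Lugosi (1996, Chapter 25) give an example in which a bandwidth chosen for squared error classifies badly. We know of no earlier proof of consistency or inconsistency for the GC selector. The failure found here takes place among the large bandwidths that motivated GC.

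## 2. Behavior of $\psi_N^*$ as the Bandwidths Vary

Regard $\theta=(t_1,t_2,\tau_1,\tau_2)$ as a parameter. Let $\chi(x)=1$ if $D(x)\ge0$, and $\chi(x)=-1$ otherwise. With $Z$ computed from the full sample, define
$$w(x)=\Phi\{-\chi(x)Z(x)\},\qquad \rho(\theta)=\int|D(x)|\,w(x)\,dx .$$
Thus $\rho$ is the excess risk, given the sample, of the randomized rule that chooses the first class with probability $\Phi\{Z(x)\}$. Let $\hat\Delta_B$ be the prior-weighted training error of the Bayes rule. It does not involve $\theta$.

**Theorem 2.1.** *Let $f_1,f_2$ be any densities with finite first moments. Then, for every $\delta>0$,*
$$\sup_{\theta\in(0,\infty)^2\times[1/N,1]^2}|\psi_N^*(\theta)-\hat\Delta_B-\rho(\theta)|=o_P(N^{-1/2+\delta}).$$

The proof carries the deletion argument used for second moments of leave-one-out estimates (see e.g., Rogers and Wagner (1978) and Devroye and Wagner (1979)) to moments of every order. Bounds based on uniform stability, such as that of Bousquet, Klochkov and Zhivotovskiy (2020), are not enough here, because one observation can change $w(x)$ by a constant. We use instead the fact that studentization keeps the sum of the squared influences bounded.

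By Theorem 2.1, the selector nearly minimizes $\rho$. However, the sign of $Z$ is the kernel classifier with squared bandwidths $T_j$, whereas the classifier finally used has squared bandwidths $t_j$. Using the former gives a consistent method.

**Theorem 2.2.** *Let $f_1,f_2$ be bounded continuous densities with finite first moments. Suppose that $\tau_j\to0$ in probability and $P(\tau_j\ge1/N)\to1$. For either selector, put $\tilde h_j=(\hat h_j^2+h_{\circ j}^2)^{1/2}$. Then, for $0<\delta<1/2$,*
$$\Delta_N(\tilde h_1,\tilde h_2)-\Delta_B\le2\inf\rho+o_P(N^{-1/2+\delta})=o_P(1),$$
*where the infimum is over the search range, at the realized pilots.*

Since the pilots tend to zero, the correction may seem negligible. The next section shows that it is needed.

## 3. Data-Based Bandwidths for Normal Populations

Put $\tau=N^{-2/(d+4)}$. All that we require of the pilots is
$$\tau_j/\tau\to c_j\in(0,\infty)\quad\text{in probability},\qquad j=1,2.\tag{3.1}$$
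For normal populations, least squares cross-validation satisfies (3.1) with
$$c_j=\Big\{\frac{d}{(4\pi)^{d/2}\lambda_jR_j}\Big\}^{2/(d+4)},\qquad R_j=\int(\operatorname{tr}\nabla^2f_j)^2 .\tag{3.2}$$
This is a classical type of result (see e.g., Hall (1983) and Stone (1984)). Proposition 3.1 in the Appendix proves the form that we use.

**Theorem 3.1.** *Let $f_1,f_2$ be nonsingular normal densities, and assume (3.1). Both selectors are consistent if the priors differ, or the means differ, or $d\le3$.*

For the converse, let $\Sigma=\mathrm{diag}(\sigma_1,\ldots,\sigma_d)$ be positive definite, with
$$\operatorname{tr}\Sigma=\operatorname{tr}\Sigma^{-1},\qquad|\Sigma|\ne1,\qquad\sigma_d=1.\tag{3.3}$$
Define
$$\mathbf A=\Sigma-\Sigma^{-1}=\mathrm{diag}(a_1,\ldots,a_d),\qquad b=-2\log|\Sigma|,\qquad b_\infty=\tfrac12\operatorname{tr}(\Sigma^2-\Sigma^{-2}).$$
With equal priors, the Bayes rule for $N(0,\Sigma)$ against $N(0,\Sigma^{-1})$ is the sign of $Q(x)=x'\mathbf Ax+b$.

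**Theorem 3.2.** *Let $d\ge4$ and $\pi_1=\pi_2$, and let the populations be $N(0,\Sigma)$ and $N(0,\Sigma^{-1})$. Assume (3.1) and (3.3).*

(a) *Suppose that $c_1\ne c_2$ and the separate selector is used. If $d\ge5$, then $\Delta_N(\hat h_1,\hat h_2)\to1/2$ in probability. If $d=4$, then for every $\epsilon>0$ there is a $c>0$ such that*
$$\liminf_{N\to\infty} P\{\Delta_N(\hat h_1,\hat h_2)\ge\Delta_B+c\}\ge1-\epsilon .$$

(b) *Suppose that $(c_1-c_2)(b_\infty-b)>0$ and the common selector is used. Then $\Delta_N(\hat h_1,\hat h_2)$ tends in probability to the risk of the rule $\operatorname{sign}(x'\mathbf Ax+b_\infty)$, which exceeds $\Delta_B$.*

*In both cases, the selected bandwidths tend to infinity and the minimized criterion tends to $\Delta_B$, in probability.*

The mechanism is as follows. Let $L_T(x)=\log\{\pi_1f_1(x,T_1)/(\pi_2f_2(x,T_2))\}$, and write $T=T_2$ and $u=T_1-T_2$. For the populations of Theorem 3.2,
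$$2L_T(x)=\sum_i\frac{(a_i+u)x_i^2}{(\sigma_i+T_1)(\sigma_i^{-1}+T_2)}+\sum_i\log\frac{\sigma_i^{-1}+T_2}{\sigma_i+T_1}.\tag{3.4}$$
For $|u|\le1$ and large $T$, the trace condition gives, coefficient by coefficient,
$$2T^2L_T(x)=x'\mathbf Ax+b_\infty-duT+O(|u|+T^{-1}).\tag{3.5}$$
Large bandwidths thus produce the correct quadratic form, and the criterion tunes the intercept to $b$ through $uT$. This achieves $\rho$ of order $T^{-2}+T^2/N$, while vanishing bandwidths cannot achieve order $\tau^2$. For $d\ge4$ the large bandwidths win, with $T$ at least of order $1/\tau$. Removing the pilots then moves the intercept by $d(\tau_1-\tau_2)T$, which does not vanish.

### 3.1. Examples with cross-validated pilots

A Fourier calculation gives, under (3.3),
$$\frac{R_1}{R_2}=\frac1{|\Sigma|}\cdot\frac{2\operatorname{tr}\Sigma^{-2}+(\operatorname{tr}\Sigma)^2}{2\operatorname{tr}\Sigma^{2}+(\operatorname{tr}\Sigma)^2},$$
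and the second factor lies between $1/3$ and $3$.

In (1.1), $b\approx0.38$, $b_\infty\approx1.66$ and $R_1/R_2<1/|\Sigma|<2$. Hence $c_1>c_2$ when $n_2=2n_1$, and both parts of Theorem 3.2 apply for every $d\ge4$. With Theorem 3.1, this establishes the dimension threshold.

Unequal sample sizes are not the cause of the failure. Let $n_1=n_2$, and note that $\mathbf A$ determines $\Sigma$.

* Take $\mathbf A=\kappa\,\mathrm{diag}(2,-1,-1,0,\ldots,0)$ and $d\ge5$. As $\kappa\to\infty$, both $|\Sigma|$ and $\Delta_B$ tend to zero. So $c_1<c_2$ for large $\kappa$, and the separate selector has limiting error $1/2$ with an arbitrarily small Bayes risk.
* Take $\mathbf A=\kappa\,\mathrm{diag}(8,1,1,-5,-5,0,\ldots,0)$ and $d\ge6$. Now $|\Sigma|\to\infty$ and $b_\infty\sim8\kappa^2$, so part (b) applies for large $\kappa$. As $\kappa\to\infty$, $\Delta_B\to0$, while the limiting error of the common selector tends to $(1-e^{-4/25})/2\approx0.074$.

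### 3.2. Scope of the results

The results are asymptotic, and they concern the criterion without preliminary standardization of the data. The normal populations simulated by GC have distinct means, so Theorem 3.1 supports their method in those experiments. The counterexamples satisfy equality constraints and are not generic. However, for fixed $N$ the average misclassification probability is continuous in the means. Hence the convergence for distinct means is not uniform near these examples.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line, and do not depend on $N$ or the bandwidths. Put $f=f_1+f_2$ and $t_{\min}=\min(t_1,t_2)$, and write $Z=D^*/s$ with $D^*=\pi_1\mu_1^*-\pi_2\mu_2^*$. The symbols $E^*$ and $\mathrm{Var}^*$ refer to a draw $X^*$ from a pilot estimate, so that $n_js_j^{*2}=\mathrm{Var}^*\phi_{t_j}(x-X^*)$. For large bandwidths we use
$$\phi_t(y)=(2\pi t)^{-d/2}\{1-k_t(y)/t\},\qquad k_t(y)=\int_0^{\|y\|^2/2}e^{-z/t}dz.\tag{A.1}$$
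For $1/t\in[0,1]$, each partial derivative of $k_t(y)$ in $(1/t,y)$ is bounded by a polynomial in $\|y\|$.

Number the observations $X_1,\ldots,X_N$. Let $w_B$ be $w$ computed after deleting the observations in $B$, and put $m(x)=[1+\{\chi(x)Z(x)\}_+]^{-1}$.

**Lemma 2.1.** *Fix $p$, $\theta$, $x$ and a sample with at least $4p$ observations in each class. There are $r_l\ge0$ with $\sum_lr_l^2\le C$ such that, for disjoint $A,B$ with $|A\cup B|\le p$,*
$$\Big|\sum_{A'\subset A}(-1)^{|A'|}w_{B\cup A'}(x)\Big|\le C\,m(x)\prod_{l\in A}r_l .$$
*Here $C$ depends only on $p$.*

**Proof of Lemma 2.1.** Give the observations weights $\omega_l\in[0,1]$, at most $p$ of which differ from one. Consider class $j$, of size $n$. Let $y_l$ and $v_l>0$ be the mean and variance of $\pi_j\phi_{t_j}(x-X_l-\tau_j^{1/2}G)$, where $G\sim N(0,I)$. Put
$$n(\omega)=\sum\omega_l,\qquad\mu(\omega)=\frac{\sum\omega_ly_l}{n(\omega)},\qquad V(\omega)=\min_z\sum\omega_l\{v_l+(y_l-z)^2\},\qquad s_j(\omega)=\frac{V(\omega)^{1/2}}{n(\omega)}.$$
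For zero-one weights, $\mu$ and $s_j$ are the values of $\pi_j\mu_j^*$ and $\pi_js_j^*$ after deletion. This extends $Z$ to a smooth function $Z(\omega)$.

Let $A_*$ be a set of $p$ observations of the class whose deletion minimizes $V$, with resulting values $V_*$ and $\mu_*$. Since $V$ is nondecreasing in each weight, $V(\omega)\ge V_*$. Set $r_l=1$ on $A_*$, and elsewhere set
$$r_l^2=\{v_l+(y_l-\mu_*)^2\}/V_*+1/n .$$
Then $\sum r_l^2\le p+2$ in each class. At least $n/2$ indices lie outside $A_*$ and have weight one. Summing $(\mu-\mu_*)^2\le2(y_l-\mu)^2+2(y_l-\mu_*)^2$ over them gives $\{\mu(\omega)-\mu_*\}^2\le8V(\omega)/n$. Hence
$$v_l+\{y_l-\mu(\omega)\}^2\le16r_l^2V(\omega),\qquad l\notin A_*.$$

Now perturb the weights outside $A_*$ by $z_l$, and define the linear forms
$$\alpha=\frac{\sum z_l}{n(\omega)},\qquad\beta=\frac{\sum z_l(y_l-\mu)}{V^{1/2}},\qquad\gamma=\frac{\sum z_l\{v_l+(y_l-\mu)^2\}}{V}.$$
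In each, the coefficient of $z_l$ is at most $Cr_l$ in absolute value. The perturbed mean and variance are
$$\mu+\frac{s_j\beta}{1+\alpha},\qquad\frac{s_j^2}{(1+\alpha)^2}\Big\{1+\gamma-\frac{\beta^2}{n(\omega)(1+\alpha)}\Big\}.$$
So the derivatives of $Z$ of order at most $p$ in these forms, three for each class, are bounded at zero by $C\{1+|Z(\omega)|\}$. The derivatives of $\Phi$ decay faster than any power. Therefore, for any set $A_0$ of at most $p$ indices avoiding both sets $A_*$,
$$\Big|\Big(\prod_{l\in A_0}\frac{\partial}{\partial\omega_l}\Big)\Phi\{-\chi Z(\omega)\}\Big|\le\frac{C\prod_{l\in A_0}r_l}{1+\{\chi Z(\omega)\}_+}.$$

Monotonicity of $V$ gives $s_j(\omega)\le2s_j(\mathbf 1)$, and the Cauchy–Schwarz inequality gives $|\mu(\omega)-\mu(\mathbf 1)|\le2p^{1/2}s_j(\mathbf 1)$. Thus $\{\chi Z(\omega)\}_+\ge\{\chi Z(\mathbf 1)-4p^{1/2}\}/2$, and the last bound is at most $Cm(x)\prod_{A_0}r_l$. To finish, integrate over the weights of the members of $A$ outside the sets $A_*$, and use the triangle inequality for the other members. ∎

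**Lemma 2.2.** *Let $X_1',\ldots,X_N'$ be an independent copy of the sample. Let $m_i=m(X_i)+m(X_i')$, with $m$ computed from the original sample without $X_i$, and put $M=\sum m_i^2$. For fixed $\theta$, even $p$ and large $N$,*
$$\|\psi_N^*-\hat\Delta_B-\rho\|_p\le C_pN^{-1/2}\Big\|\Big(M/N+\int m^2f\Big)^{1/2}\Big\|_p\le C_pN^{-1/2}.$$

**Proof of Lemma 2.2.** Let $j(i)$ be the class of $X_i$. Put $\kappa_i=N\pi_1/n_1$ in the first class and $\kappa_i=-N\pi_2/n_2$ in the second. Then
$$\psi_N^*-\hat\Delta_B=N^{-1}\sum_i\kappa_i(\chi w_{\{i\}})(X_i),\qquad\rho=N^{-1}\sum_i\kappa_i\int\chi wf_{j(i)} .$$
By Lemma 2.1, replacing $w$ by $w_{\{i\}}$ in the second sum costs at most $CN^{-1/2}\int mf$. By Jensen's inequality, it then suffices to prove $E(\sum_i g_i^\emptyset)^p\le CEM^{p/2}$, where
$$g_i^B=\kappa_i\{(\chi w_{B\cup\{i\}})(X_i)-(\chi w_{B\cup\{i\}})(X_i')\}.$$
Each $g_i^B$ has mean zero given all variables other than $(X_i,X_i')$.

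Expand the power. For a tuple $(i_1,\ldots,i_p)$, let $U$ be the set of indices that occur exactly once. For $i$ in the tuple, write
$$g_i^\emptyset=\sum_{A\subset U\setminus\{i\}}g_{i,A},\qquad g_{i,A}=\sum_{A'\subset A}(-1)^{|A'|}g_i^{\,(U\setminus(A\cup\{i\}))\cup A'} .$$
The term $g_{i,A}$ involves no observation in $U\setminus(A\cup\{i\})$. Hence $E\prod_kg_{i_k,A_k}=0$ unless the sets $A_k$ cover $U$.

Apply Lemma 2.1 to the sample without $X_i$, at the points $X_i$ and $X_i'$. It gives $|g_{i,A}|\le Cm_i\prod_{l\in A}r_{il}$, with $\sum_lr_{il}^2\le C$. Set $r_{ii}=0$. In a surviving product, give each $l\in U$ a parent $\mathrm{pa}(l)=i_k$ with $l\in A_k$. The absolute value of the product is at most
$$C\prod_km_{i_k}\prod_{l\in U}r_{\mathrm{pa}(l),l}.$$

The number of coincidence patterns and parent maps depends only on $p$. Fix one of each, and sum this bound over all values of the indices. A childless member of $U$ is summed out using $\sum_lm_lr_{il}\le CM^{1/2}$. Repeat this as long as possible. Every remaining member of $U$ has one parent and at least one child, so what remains consists of isolated repeated indices and disjoint cycles.

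An index of multiplicity $q\ge2$ contributes $\sum m_i^q\le M^{q/2}$. A cycle of length $q\ge2$ contributes $\operatorname{tr}H^q$, where $H_{il}=m_ir_{il}$, and $\operatorname{tr}H^q\le(\sum H_{il}^2)^{q/2}\le CM^{q/2}$. The total is at most $CM^{p/2}$. ∎

**Lemma 2.3.** *The set $(0,\infty)^2\times[1/N,1]^2$ has a nonrandom partition into at most $N^C$ cells with the following property. Whenever $x$ and all observations have norm at most $N$, $\Phi\{Z(x)\}$ varies by at most $C/N$ on each cell. The same holds with any one observation deleted.*

**Proof of Lemma 2.3.** Direct integration gives
$$\frac{E\phi_t^2(y+\tau_j^{1/2}G)}{\{E\phi_t(y+\tau_j^{1/2}G)\}^2}\ge\Big\{1+\frac{\tau_j^2}{t(t+2\tau_j)}\Big\}^{d/2}.$$
Consequently,
$$s_j^*\ge c\,\tau_j\mu_j^*/\{N^{1/2}(1+t_j)\}.\tag{A.2}$$
For $t_j\ge N^2$, use (A.1) to write $\pi_j\mu_j^*=J_j(t_j-\alpha_j)$ and $\pi_js_j^*=J_j\beta_j$, where
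$$J_j=\pi_j(2\pi t_j)^{-d/2}/t_j,\qquad\alpha_j=E^*k_{t_j}(x-X^*),\qquad n_j\beta_j^2=\mathrm{Var}^*k_{t_j}(x-X^*).$$
By (A.2), $\beta_j\ge N^{-C}$. So $\alpha_j$, $\beta_j$ and their first derivatives in $(1/t_j,\tau_j)$ are bounded by $N^C$.

Suppose that $t_{\min}\ge N^2$. Then
$$Z=\frac{z-v\alpha_1+(1-v)\alpha_2}{\{v^2\beta_1^2+(1-v)^2\beta_2^2\}^{1/2}},$$
where $v=J_1/(J_1+J_2)$ and $z=vt_1-(1-v)t_2$ are nonrandom. Truncating $z$ at $\pm N^C$ changes $\Phi(Z)$ by at most $1/N$. A grid of polynomial size in $(1/t_1,1/t_2,\tau_1,\tau_2,v,z)$ now gives the cells.

Suppose instead that $t_1\le N^2$; the other case is symmetric. Both $\log\mu_j^*$ and $\log s_j^*$ are $N^C$-Lipschitz in $(\log t_j,\tau_j)$. For $t_j\le N^2$ this follows from their defining formulae and (A.2), and for $t_j\ge N^2$ from the representation above. Since $\mu_1^*/s_1^*\le N^C$, the derivatives of $Z$ in these parameters are at most $N^C(1+|Z|)$. Thus $\Phi(Z)$ is $N^C$-Lipschitz.

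It remains to bound the range of $\log t_j$. We have $s_1^*\ge\exp(-N^C)$ and $\mu_2^*+s_2^*\le2t_2^{-d/2}$. For $t_j\le1$, we also have $s_j^{*2}\ge t_j^{-d/2}\exp(-N^C)-N^C$. Take $C'$ large. Then $|Z|\le1/N$ if some $\log t_j\le-N^{C'}$, and $|Z-\mu_1^*/s_1^*|\le1/N$ if $\log t_2\ge N^{C'}$. We may therefore truncate each $\log t_j$ at $\pm N^{C'}$ and again use a polynomial grid. ∎

**Proof of Theorem 2.1.** The moment condition gives $\int_{\|x\|>N}f=o(1/N)$. So, with probability tending to one, all observations have norm at most $N$, and $\psi_N^*-\rho$ varies by $O(1/N)$ on each cell. Choose a point in each cell, and apply Lemma 2.2 with large $p$, Markov's inequality and the union bound. ∎

For pilots in $[1/N,1]$, it follows that the value $\hat\rho$ of $\rho$ at the selected bandwidths satisfies
$$\hat\rho\le\inf\rho+o_P(N^{-1/2+\delta}).\tag{A.3}$$

**Proof of Theorem 2.2.** Wherever the sign of $Z$ differs from $\chi$, we have $w\ge1/2$. The corrected classifier therefore has excess risk at most $2\hat\rho$, and (A.3) gives the inequality.

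Since $|\partial_t\phi_t|\le C\phi_{2t}/t$,
$$\|\partial_t(\hat f_j-f_j)(x,t)\|_2\le Ct^{-1}\{f_j(x,t)/(Nt^{d/2})\}^{1/2}.\tag{A.4}$$
Integration over $[a,\infty)$ yields, for bounded $f_j$,
$$E\sup_{t\ge a}|\hat f_j(x,t)-f_j(x,t)|\le C(Na^{d/2})^{-1/2}.\tag{A.5}$$
Put $e=|D^*-D|+s$. Considering separately the case $e\le|D|/2$ shows that
$$w\le C\min(1,e/|D|)^q,\qquad 0<q\le3.\tag{A.6}$$
Take $t_1=t_2=\tau$. By (A.5), continuity, and the bound $s_j^{*2}\le\phi_{t_j}(0)\mu_j^*/n_j$, we have $e(x)\to0$ in probability for each $x$. Dominated convergence gives $E\rho\to0$. ∎

From now on the populations are normal.

**Proposition 3.1.** *Least squares cross-validation over all positive bandwidths satisfies (3.1) and (3.2).*

**Proof of Proposition 3.1.** At squared bandwidth $v$, the criterion for class $j$ is $\phi_{2v}(0)/n_j$ plus a U-statistic with kernel $W_v=(1-1/n_j)\phi_{2v}-2\phi_v$. Its mean is $MISE(v)-\int f_j^2$. Add $2n_j^{-1}\sum_k\{f_j(X_{jk})-Ef_j(X_{jk})\}$, which does not affect the minimizer, and use Hoeffding's decomposition.

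For $v\le1$, both $W_v*f_j+f_j$ and its derivative in $\log v$ are uniformly $O(v^2+1/N)$. The degenerate part and its derivative in $\log v$ have $L^2$ norm $O(N^{-1}v^{-d/4})$. So the expected supremum of the centered criterion over $[v/2,v]$ is at most
$$C\{N^{-1/2}(v^2+1/N)+N^{-1}v^{-d/4}\}.$$
On this interval, $MISE\ge c(v^2+N^{-1}v^{-d/2})$. The ratios of these bounds sum over dyadic $v\le1$ to $O(N^{-1/2}\log N+\tau^{d/4})$.

For $v\ge1$, $MISE\ge c$, and the derivative of the centered criterion in $\log v$ has $L^2$ norm $O(N^{-1/2}v^{-d/4})$. Thus the centered criterion is $o_P\{MISE(v)\}$ uniformly in $v>0$. The result follows from the expansion $MISE(v)\sim v^2R_j/4+(4\pi v)^{-d/2}/n_j$ as $v\to0$. ∎

We need some further notation. Put
$$\ell_j(x,t)=\log\frac{\hat f_j(x,t)}{f_j(x,t)},\qquad\nu(t)=\begin{cases}N^{-1/2}t^{-d/4},&t\le1,\\ N^{-1/2}t^{-1},&t\ge1,\end{cases}$$
and abbreviate $\nu(t_{\min})$ to $\nu$. Note that $\nu(\tau)=\tau$. Let $L_t$ be $L_T$ with each $T_j$ replaced by $t_j$. Both are polynomials of degree at most two, and we measure them by the Euclidean norm of their coefficients. Define
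$$L^*=L_T+\ell_1(\cdot,T_1)-\ell_2(\cdot,T_2),\qquad\hat L=L_t+\ell_1(\cdot,t_1)-\ell_2(\cdot,t_2).$$
The kernel classifier is the sign of $\hat L$. Also $Z=L^*/S$, where $S$ is $s$ divided by the logarithmic mean of $\pi_1\mu_1^*$ and $\pi_2\mu_2^*$. That mean lies between these two numbers. Call an event *negligible* if its probability is $O(N^{-q})$ for every $q$.

**Lemma 3.1.** *Assume (3.1). Statements (a)–(c) hold uniformly for $x$ in any fixed ball and for the bandwidths indicated.*

(a) *$|\ell_j|+t^{1/2}\|\nabla\ell_j\|=O_P\{\nu(t)(\log N)^{1/2}\}$ for $t\le1$ with $\nu(t)\le1/\log N$.*

(b) *$|\ell_j|+\|\nabla\ell_j\|=O_P\{\nu(t)\}$ for $t\ge1$.*

(c) *There are $c,t_0>0$ such that, with probability tending to one, $S\ge c\nu$ for all bandwidths, and $s_j^{*2}\ge f_j/\{2n_j(4\pi t_j)^{d/2}\}$ for $t_j\le t_0$.*

(d) *Fix $c_0>0$. There are $k$ and variables $\xi_N$, bounded in every $L^p$, such that outside a negligible event*
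$$|L^*-L_T|+S\le\xi_NN^{-1/2}T_2^{-1}(1+\|x\|)^k$$
*whenever $\|x\|\le\log N$, $T_2\ge N^{c_0}$, $|T_1-T_2|\le1$ and $\tau_1,\tau_2\le1$.*

**Proof of Lemma 3.1.** For $t\le1$, the summands $\phi_t$ and $t^{1/2}\nabla\phi_t$ have size and variance $O(t^{-d/2})$. Bernstein's inequality on a polynomial grid in $(x,t)$ gives (a), since $f_j(x,t)\ge c$ on the ball.

Next consider $N^{1/2}$ times the centered sample mean of $k_t(x-X)$, together with its gradient in $x$. Let $1/t$ range over $[0,1]$, and $x$ over a unit cube centered at $z$. The Sobolev and Marcinkiewicz–Zygmund inequalities bound the $L^p$ norm of the supremum by $C_p(1+\|z\|)^{k_0}$, with $k_0$ independent of $p$. Summing over cubes with weights $(1+\|z\|)^{-k_0-d-1}$ gives a bound $\xi_N(1+\|x\|)^k$ for all $x$ and all $t\ge1$. With (A.1), this proves (b).

For (d), discard the negligible event that some observation has norm above $\log N$. Then $\hat f_j(x,T_j)$ and $f_j(x,T_j)$ are both of exact order $T_2^{-d/2}$. The preceding bound controls $L^*-L_T$, and the inequality $\mathrm{Var}^*k_t\le E^*\|x-X^*\|^4$ controls $S$.

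The second assertion of (c) follows from (a) and the formula for $s_j^{*2}$. For $1/t\in[0,1/t_0]$, the uniform law of large numbers shows that $\mathrm{Var}^*k_t(x-X^*)$ converges uniformly to $\mathrm{Var}\,k_t(x-X)$, which is continuous and positive. Hence $s_j^*\ge cN^{-1/2}t_j^{-1-d/2}$ for $t_j\ge t_0$. Since $\mu_j^*\le C(1+t_j)^{-d/2}$, the first assertion follows. ∎

**Lemma 3.2.** *Suppose that $D(x_0)=0$ and that, for a unit vector $v$, $zD(x_0+zv)\ge\alpha z^2$ when $|z|\le z_0$. Suppose also that, on this segment, $L^*$ is $\beta$-Lipschitz and $S\ge s_0$. Then the integral of $|D|w$ over the segment is at least*
$$\tfrac12\Phi(-1)\,\alpha\min\{z_0,(|L^*(x_0)|+s_0)/\beta\}^2 .$$

**Proof of Lemma 3.2.** By symmetry, assume that $L^*(x_0)\le0$. For positive $z$ below the stated minimum, $\chi=1$ and $L^*\le s_0$. Hence $w\ge\Phi(-1)$ there. ∎

We also use an elementary bound. If $Q=x'\mathbf Ax+b$ takes both signs, then for $\epsilon>0$ and $0<v\le1$,
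$$\int_{|Q|\le v}e^{-\epsilon\|x\|^2}dx\le\begin{cases}Cv,&b\ne0,\\ Cv\log(2/v),&b=0.\end{cases}\tag{A.7}$$
For $b\ne0$ and small $v$, the condition $|Q|\le v$ confines $\log\|x\|$ on each ray to an interval of length $O(v)$. For $b=0$, a linear change of variables writes $Q$ as $y_1y_2$ plus a function of the other coordinates. The condition then confines $y_2$ to an interval of length $2v/|y_1|$.

**Lemma 3.3.** *Assume (3.1), and take $t_1=t_2=\tau$. Then $\rho=O_P(\tau)$. If the priors and means are equal and $f_1\ne f_2$, then $\rho=O_P(\tau^q)$ for every $q<2$.*

**Proof of Lemma 3.3.** For $0<\epsilon<1$ and small $t$, $f_j(x,t)+|\partial_tf_j(x,t)|\le Cf_j(x)^{1-\epsilon}$. Combine this with the variance of $\hat f_j(x,\tau)$, with (A.4) on $[\tau,C\tau]$, and with $s_j^{*2}\le C\tau^2\mu_j^*$. We obtain
$$E\sup_{\tau_1,\tau_2\le C\tau}e(x)^2\le C\tau^2f(x)^{1-\epsilon}.$$
By (A.6), $\rho=O_P(\tau^q)$ for any $q\in[1,2)$ such that $\int f^{q(1-\epsilon)/2}|D|^{1-q}<\infty$. This holds for $q=1$. With equal priors and means, translate the mean to zero. Then $D=(f/2)\tanh(Q/4)$, where $Q=2\log(f_1/f_2)$ is of the form in (A.7). The integral is finite when $q(1+\epsilon)<2$. ∎

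In the remaining proofs we discard an event of arbitrarily small probability, so that the stochastic bounds used, for all balls of integer radius, become nonrandom bounds. We may then argue along any sequence of remaining samples and pass to subsequences.

**Proof of Theorem 3.1.** We may assume that $D\not\equiv0$. Let $t_j=\hat h_j^2$. By (A.3) and Lemma 3.3, $\hat\rho=O(\tau)$, so the sign of $L^*$ is a consistent rule. It suffices to show that the signs of $L^*$ and $\hat L$ differ on a set of vanishing measure in each ball. Pass to a subsequence with $t_j\to t_j^\infty\in[0,\infty]$, and put
$$D_\infty=\pi_1f_1(\cdot,t_1^\infty)-\pi_2f_2(\cdot,t_2^\infty),\qquad f_j(\cdot,\infty)=0 .$$

*Case 1: $D_\infty\not\equiv0$.* Eventually $Nt_{\min}^{d/2}\ge(\log N)^{1/2}$. Otherwise Lemma 3.1 would give $|Z|\le C(\log N)^{1/4}$ on the unit ball, and hence $\hat\rho\ge\exp\{-C(\log N)^{1/2}\}$, a contradiction. By (A.5), both $\hat f_j(\cdot,t_j)$ and $\hat f_j(\cdot,T_j)$ tend to $f_j(\cdot,t_j^\infty)$ in $L^1$ on balls. The analytic function $D_\infty$ vanishes only on a null set, which settles this case.

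*Case 2: $D_\infty\equiv0$.* Either both limits are infinite, or both are finite and the priors and means are equal. We claim that $\nu=O(N^{-c})$ and
$$\nu(\log N)^{1/2}+\tau/(1+t_{\min})=o(\|L_T\|).\tag{A.8}$$
Since $\|L_t-L_T\|\le C\tau/(1+t_{\min})$, Lemma 3.1 then shows that $L^*-L_T$ and $\hat L-L_T$ are $o(\|L_T\|)$ on balls. Along a further subsequence, $L^*/\|L_T\|$ and $\hat L/\|L_T\|$ tend to the same nonzero polynomial, as required.

Suppose first that the priors or the means differ, so that both limits are infinite. If $t_{\min}\|L_T\|\to0$ along a subsequence, the quadratic coefficients force $T_1/T_2\to1$. The linear coefficients then force equal means, and the constant term forces equal priors. So $\|L_T\|\ge c/t_{\min}$, and the claim follows.

Otherwise, the priors and means are equal and $d\le3$. Now Lemma 3.3 and (A.3) give $\hat\rho=O(N^{-9/20})$. The Bayes boundary has a point at which $\nabla D\ne0$. Near this point, Lemma 3.1 shows that $L^*$ is Lipschitz with constant
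$$\beta=C[\|L_T\|+\nu\{(\log N)/\tau\}^{1/2}].$$
Integrating Lemma 3.2 over parallel segments gives $\hat\rho\ge c\min(1,\nu/\beta)^2$. Since $\tau^{-1/2}\le N^{1/5}$, we conclude that
$$\|L_T\|\ge c\,\nu N^{9/40}\ge cN^{-11/40}/(1+t_{\min}).$$
As $\tau\le N^{-2/7}$ and $2/7>11/40$, this proves (A.8). If the limits are finite, $\|L_T\|$ is bounded and so $\nu=O(N^{-9/40})$. If they are infinite, $\nu\le N^{-1/2}$. ∎

For the populations of Theorem 3.2, recall that $T=T_2$ and $u=T_1-T_2$, and define
$$\eta=T^{-1}+TN^{-1/2}+|duT-b_\infty+b| .$$

**Lemma 3.4.** *In the setting of Theorem 3.2, consider any sequence of bandwidths with $\rho\to0$.*

(a) *If $t_{\min}\le1$, then $\max(t_1,t_2)\le C(\rho^{1/2}+\tau)$, $\nu\le C\rho^{1/2}$, and $\rho/\tau^2\to\infty$.*

(b) *If $t_{\min}\ge1$, then $\eta\le C\rho^{1/2}$.*

**Proof of Lemma 3.4.** The matrix $\mathbf A$ is nonzero and has trace zero, so we may assume $a_1>0$. Since $a_d=0$, (3.4) shows that $L_T$ is never the zero polynomial. Let $\varepsilon$ be the distance from $L_T/\|L_T\|$ to the line spanned by $Q$. We first show that, when $\varepsilon\to0$,
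$$|u|+T/(1+T)^2\le C\varepsilon.\tag{A.9}$$
Write $2L_T=g\{Q+O(\varepsilon)\}$ with $g\ne0$, and put $W_i=(\sigma_i+T_1)(\sigma_i^{-1}+T_2)$. The ratios $W_i/W_k$ are bounded. Comparing the coefficients of $x_d^2$ and $x_1^2$ gives $u/(a_1+u)=O(\varepsilon)$, so $u=O(\varepsilon)$. Hence $gW_i=1+O(\varepsilon)$ whenever $a_i\ne0$.

There are nonzero $a_i,a_k$ with $|a_i|\ne|a_k|$. Otherwise the trace condition would pair the $\sigma_i\ne1$ with their reciprocals and give $|\Sigma|=1$. For these two indices,
$$W_i-W_k=\{(a_i^2+4)^{1/2}-(a_k^2+4)^{1/2}\}T+O(|u|),$$
while $W_i-W_k=O\{\varepsilon(1+T)^2\}$. This proves (A.9).

Write $x=(x_1,y)$, and let $\mathcal O=\{y:Q(0,y)<-1\}$. For $y\in\mathcal O$, let $x(y)$ be the zero of $Q(\cdot,y)$ with $x_1>0$. Fix a closed ball $\mathcal O_0\subset\mathcal O$, and put $\|L\|_0=\int_{\mathcal O_0}|L\{x(y)\}|dy$. On polynomials $\alpha_0+\sum\alpha_ix_i^2$, this seminorm vanishes exactly on the multiples of $Q$, as is seen by eliminating $x_1^2$. Hence $\varepsilon\le C\|L_T\|_0/\|L_T\|$. We apply Lemma 3.2 to segments through the points $x(y)$, parallel to the first axis.

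(a) By continuity, $\|L_T\|\ge c$ when $\min(T_1,T_2)\le2$, since the constant term in (3.4) diverges if the other argument does. By Lemma 3.1, $L^*-L_T\to0$ in $C^1$ on balls, so we may take $\beta=C\|L_T\|$. By (A.5) and Lemma 3.1, $\|L^*-L_T\|_0=O(\tau)$. Lemma 3.2 and the Cauchy–Schwarz inequality give
$$\varepsilon\le C(\rho^{1/2}+\tau),\qquad\nu\le C\rho^{1/2}\|L_T\| .$$
Now (A.9) gives the first assertion. In particular $\|L_T\|$ is bounded, which gives the second.

Suppose that $\rho=O(\tau^2)$ along a subsequence. Then $t_1,t_2\le C\tau$, and $L^*\to Q/2$ in $C^1$ on balls. By the second assertion of Lemma 3.1(c), $S^2\ge c\tau^2/f$ eventually on each ball, with $c$ independent of the ball. Take any compact $\mathcal O_1\subset\mathcal O$. On sufficiently short segments through $x(y)$, $y\in\mathcal O_1$, Lemma 3.2 applies with
$$\alpha=f\,\partial_1Q/16,\qquad\beta=\partial_1Q,\qquad s_0^2=c\tau^2/(2f),$$
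all evaluated at $x(y)$. Since $\partial_1Q\{x(y)\}\le C(1+\|y\|)$,
$$\liminf\rho/\tau^2\ge c\int_{\mathcal O_1}(1+\|y\|)^{-1}dy,$$
with $c$ independent of $\mathcal O_1$. The set $\mathcal O$ contains all distant points of an open cone, so the integral can be made arbitrarily large. This contradiction proves the third assertion.

(b) Lemma 3.1(b) allows $\beta=C(\|L_T\|+\nu)$ and gives $|L_T|+\nu\le C(|L^*|+\nu)$. Thus
$$\rho^{1/2}\ge c\,(\|L_T\|_0+\nu)/(\|L_T\|+\nu).$$
It follows that $\nu\le C\rho^{1/2}\|L_T\|$ and $\varepsilon\le C\rho^{1/2}$. By (A.9), $|u|+1/T\le C\rho^{1/2}$. Then $gW_1=1+O(\varepsilon)$ yields
$$2T^2L_T=Q+O(\rho^{1/2}).$$
The bound on $\nu$ becomes $TN^{-1/2}\le C\rho^{1/2}$. Comparing constant terms with (3.5) bounds the last term of $\eta$. ∎

**Proof of Theorem 3.2.**

*Step 1: large bandwidths make $\rho$ small.* Suppose that $\eta\le N^{-c_0}$ for some $c_0>0$. By (3.5) and Lemma 3.1(d), after enlarging $\xi_N$ and $k$,
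$$|2T^2L^*-Q|+2T^2S\le\xi_N\,\eta\,(1+\|x\|)^k,\qquad\|x\|\le\log N.\tag{A.10}$$
As in (A.6), this gives $w\le C(1+\|x\|)^{3k}\min(1,\xi_N\eta/|Q|)^3$. Also $|D|\le f|Q|$ and $b\ne0$. Splitting the range of $|Q|$ dyadically and using (A.7), we obtain $\rho=O_P(\eta^2)$. The region $\|x\|>\log N$ contributes only $o(1/N)$.

For the separate selector, take $T=N^{1/4}$ and $duT=b_\infty-b$. This gives $\inf\rho=O_P(N^{-1/2})$.

For the common selector, $u=\tau_1-\tau_2$ is fixed by the pilots. Take $T=(b_\infty-b)/(du)$, which is positive and of exact order $1/\tau$ by the hypothesis of (b). Since $\tau^2\ge N^{-1/2}$ for $d\ge4$, we have $\eta=O_P(\tau)$ and $\inf\rho=O_P(\tau^2)$.

*Step 2: $\hat\rho=O_P(\tau^2)$.* For $d\ge5$, this follows from (A.3) with $\delta=1/20$, because $\tau^2\ge N^{-4/9}$. For the separate selector we even obtain $\hat\rho=o_P(\tau^2)$.

For $d=4$, where $\tau^2=N^{-1/2}$, we must sharpen (A.3). It first gives $\hat\rho=O_P(N^{-9/20})$. Let $\Theta$ be the nonrandom set of parameters with $\tau/C\le\tau_j\le C\tau$ for which either
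$$N^{-3/10}\le t_1,t_2\le N^{-1/5}\qquad\text{or}\qquad\eta\le N^{-1/5}.$$
By Lemma 3.4, $\Theta$ contains the selected parameter with probability tending to one. The same is true of the parameter chosen in Step 1.

Fix $\theta\in\Theta$ and $x$ with $|D(x)|\ge N^{-1/10}$. Then $\|x\|\le\log N$ and $|Q(x)|\ge cN^{-1/10}$. In the first alternative, the bias of $\mu_j^*$ is $O(N^{-1/5})$ and $s_j^{*2}\le CN^{-2/5}\mu_j^*$. Bernstein's inequality therefore gives $e(x)\le N^{-1/6}$ outside a negligible event. In the second alternative, the left side of (A.10) is at most $N^{-1/6}$ outside a negligible event. Either way, $m(x)\le CN^{-1/15}$ outside an event that is negligible uniformly in $\theta$ and $x$. The same holds with one observation deleted.

The set $\{|D|<N^{-1/10}\}$ lies in $\{f<CN^{-1/20}\}\cup\{|Q|<N^{-1/20}\}$. By (A.7) and the integrability of $f^{1/2}$, its probability under either population is $O(N^{-1/40})$. Both $X_i$ and $X_i'$ are independent of the sample without $X_i$. Hence, for every $p$,
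$$\sup_{\theta\in\Theta}\Big\|M/N+\int m^2f\Big\|_p=O(N^{-1/40}).$$
Repeat the proof of Theorem 2.1, using the first bound of Lemma 2.2 at one point of $\Theta$ in each cell that meets $\Theta$. This gives
$$\sup_\Theta|\psi_N^*-\hat\Delta_B-\rho|=o_P(N^{-1/2}),$$
and therefore $\hat\rho=O_P(N^{-1/2})$.

*Step 3: the classifier that is used.* Step 2 excludes case (a) of Lemma 3.4. So the selected bandwidths satisfy
$$T\ge c\hat\rho^{-1/2}\ge c/\tau,\qquad T=o(N^{1/2}),\qquad duT\to b_\infty-b .$$
In particular, they tend to infinity. Apply (3.5) to $L_t$, noting that $t_2=T-\tau_2$ and $t_1-t_2=u-(\tau_1-\tau_2)$. With Lemma 3.1(b), this gives, uniformly on balls,
$$2t_2^2\hat L(x)=Q(x)+\zeta_N+o(1),\qquad\zeta_N=d(\tau_1-\tau_2)T .$$
Since $Q(X)$ has a continuous distribution in each population, $\Delta_N(\hat h_1,\hat h_2)$ differs by $o(1)$ from the risk of $\operatorname{sign}(Q+\zeta_N)$. Because $\mathbf A$ is indefinite, the risk of $\operatorname{sign}(Q+\zeta)$ increases strictly from $\Delta_B$ to $1/2$ as $\zeta$ moves from zero to $+\infty$ or to $-\infty$.

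In part (a), $c_1\ne c_2$ gives $|\zeta_N|\ge c\tau\hat\rho^{-1/2}$. This tends to infinity for $d\ge5$. For $d=4$, it is bounded away from zero outside the discarded event. In part (b), $u=\tau_1-\tau_2$, so $\zeta_N\to b_\infty-b\ne0$.

Finally, Theorem 2.1 shows that the minimized criterion equals $\hat\Delta_B+\hat\rho+o_P(1)$, which tends to $\Delta_B$ in probability. ∎

## References

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Proc. Mach. Learn. Res.* **125**, 610-626.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer-Verlag, New York.

Devroye, L. and Wagner, T. J. (1979). Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory* **25**, 601-604.

Ghosh, A. K. and Chaudhuri, P. (2004). Optimal smoothing in kernel discriminant analysis. *Statist. Sinica* **14**, 457-483.

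Ghosh, A. K. and Hall, P. (2008). On error-rate estimation in nonparametric classification. *Statist. Sinica* **18**, 1081-1100.

Hall, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11**, 1156-1174.

Hall, P. and Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. *Ann. Statist.* **33**, 284-306.

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* **6**, 506-514.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285-1297.
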